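\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\overline}
\newcommand{\wx}{\widehat{x}}
\newcommand{\gap}{\vskip 0.08in}

\begin{document}

\title{\textbf{A Sharp Analysis of Weighted Dantzig Selector and LASSO as Universal Stable Decoders}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} The Dantzig selector (DS) can be stable only if the null space constant of the design matrix is at most $1/2$, which is the weak range space property. On the other hand, some decoder is stable as soon as this constant is less than $1$. We determine how much of this gap is closed by scaling the columns. Suppose that the matrix has $n$ columns and that its null space constant of order $K$ is at most $\theta<1$, and let $j\geq 0$ be the least integer with $\theta^{j+1}<1/2$. We prove that, once a fixed set of at most $K/2$ coordinates is left unpenalized, DS and LASSO are stable for all signals at sparsity level $c_\theta K(K/n)^j$, with a stability coefficient depending only on $\theta$. Thus, for sparsity proportional to the dimension, the weak range space property up to a bounded scaling is necessary and sufficient for stable recovery by any method. The unpenalized set can be learned from examples with $O_\theta((n/K)^j)$ failures in total. We also prove that the level $K(K/n)^j$ is optimal whenever $\theta^{j+1}<1/2<\theta^j$ and $j\geq1$. No convex penalty that depends only on the magnitudes of the entries can improve it, even for matrices with the optimal number $O(K\ln(n/K))$ of rows. The stability results extend to low-rank matrix recovery.

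\section{Introduction}

For $x\in\R^n$ and an integer $k\geq0$, let $\|x\|_{(k)}$ be the sum of the $k$ largest of the numbers $|x_i|$. Then $\sigma_k(x)_1=\|x\|_1-\|x\|_{(k)}$ is the $\ell_1$-distance from $x$ to the $k$-sparse vectors. Throughout the paper, $A\in\R^{m\times n}$ $(m<n)$ and $M\in\R^{m\times q}$ have rank $m$, and $\phi$ is a norm on $\R^q$.

For a nonnegative diagonal matrix $W$, we study the weighted Dantzig selector (DS)
\begin{equation}\label{DS}
\min_x\{\|Wx\|_1:~\phi(M^T(Ax-y))\leq\tau\}
\end{equation}
and the weighted LASSO
\begin{equation}\label{LASSO}
\min_x\{\phi(M^T(Ax-y)):~\|Wx\|_1\leq\mu\}.
\end{equation}
Here $y$ is a noisy measurement of $A\wx$, and $\wx$ is the signal to be recovered. The matrix $W$ may depend on the design but not on $\wx$ or $y$. With $W=I$, these problems contain basis pursuit ($\tau=0$), the selector of Cand\`es and Tao \cite{CT07} ($M=A$, $\phi=\|\cdot\|_\infty$), and the LASSO of Tibshirani \cite{T96} ($M=I$, $\phi=\|\cdot\|_2$).

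Stability is governed by the null space constant
\begin{equation}\label{NSC}
\theta_K(A)=\max\{\|v\|_{(K)}:~Av=0,~\|v\|_1=1\}.
\end{equation}
For $W=I$, Zhao and Li \cite{ZL17} proved error bounds for (\ref{DS}) and (\ref{LASSO}), expressed through Robinson's constants, under the weak range space property (weak RSP) of $A^T$. They also showed that DS cannot be stable without it. The weak RSP of order $K$ means that $\theta_K(A)\leq1/2$. In contrast, Cohen, Dahmen and DeVore \cite{CDD09} showed that \emph{some} decoder is stable of order $s$ if and only if $\theta_{2s}(A)<1$. Their decoder is a combinatorial search. So there is a wide class of matrices for which stable recovery is possible while $\ell_1$-minimization fails. It is suggested in \cite[Remark 3.5]{ZL17} that a matrix without the weak RSP may acquire it after scaling. This raises the question whether weighted DS and LASSO are universal, that is, whether they succeed for every matrix for which some decoder succeeds.

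In most of the literature, the weights are computed from the measurements \cite{CWB08,WY10,ZL12} or from prior knowledge of the support \cite{VL10,MS17}. Less is known about weights fitted to the matrix. Juditsky and Nemirovski \cite{JN11} optimize $W$ so as to meet a verifiable recovery condition, but that condition is limited to sparsity $O(\sqrt m)$ unless $A$ is nearly square. Traonmilin and Vaiter \cite{TV18} show that equal weights are best under several criteria that do not involve a particular matrix. For Gaussian designs with structured covariance, Kelner, Koehler, Meka and Rohatgi repair the LASSO by leaving some coordinates unpenalized \cite{KKMR23} or by scaling \cite{KKMR24}. They also construct ill-conditioned Gaussian designs on which preconditioning fails \cite{KKMR21}. To our knowledge, no earlier recovery theorem for (\ref{DS}) or (\ref{LASSO}) assumes only the existence of a stable decoder.

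The purpose of this paper is to answer the above question with the exact dependence on the dimensions. Our results have three parts.

(i) \emph{Universality.} Let $\theta_K(A)\leq\theta<1$ and $\theta^{j+1}<1/2$. We show that, with suitable weights equal to $0$ or $1$, every optimal solution of (\ref{DS}) and (\ref{LASSO}) is stable at sparsity level $c_\theta K(K/n)^j$ (Theorems 3.4 and 4.1). The coefficient of $\sigma_k(\wx)_1$ depends only on $\theta$. For sparsity proportional to $n$, it follows that the weak RSP, up to a bounded scaling, is necessary for every stable decoder (Corollary 3.7). The nuclear norm is universal in the same way (Theorem 4.2).

(ii) \emph{A bounded number of failures.} The weights are found by a simple rule: whenever DS fails on a training signal, stop penalizing the largest entries of that signal. Whatever the sequence of signals, this happens only $O_\theta((n/K)^j)$ times (Theorem 3.8).

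(iii) \emph{Tightness.} The level $K(K/n)^j$ cannot be improved by any convex penalty $F$ with $F(x)=F(|x|)$, even if $F$ is tailored to $A$ and $A$ has only $O(K\ln(n/K))$ rows (Theorem 5.1). This class contains all weighted and sorted $\ell_1$-norms, elastic nets and group norms. The best sparsity level that can be guaranteed therefore drops in steps as $\theta$ increases:
\begin{center}
\begin{tabular}{c|c|c|c}
$\theta$ & $(1/2,\,2^{-1/2})$ & $(2^{-1/2},\,2^{-1/3})$ & $(2^{-1/j},\,2^{-1/(j+1)})$\\ \hline
order of sparsity & $K^2/n$ & $K^3/n^2$ & $K^{j+1}/n^j$
\end{tabular}
\end{center}

Our analysis has roots in Banach space theory. Iterated averaging over random signs is the classical tool for spaces not containing $\ell_1^n$'s \cite{B62,P73}. The closest earlier results are the change of density theorems for subspaces of $L_1$ due to Rosenthal \cite{R73} and Pisier \cite{P86}; see \cite{BE74,H88} for translation invariant subspaces and \cite{JP08} for noncommutative ones. They are the counterparts of Theorem 3.2 without its exact exponent. The exact exponent, the bound on the number of failures, the consequences for recovery and the matching construction are the contributions of this paper.

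Section 2 collects the definitions and the known facts that we use. Section 3 treats the weighted DS, and Section 4 treats the LASSO and low-rank recovery. Tightness is proved in Section 5.

\section{Preliminaries}

\subsection{Notations}

The complement of $S\subseteq\{1,\dots,n\}$ is written $\ov S$. The vector $x_S\in\R^n$ agrees with $x$ on $S$ and is zero elsewhere, and $|x|$ is the vector with entries $|x_i|$. For a set $H$ and a number $\omega\geq0$, the diagonal matrix $W_{H,\omega}$ has diagonal entries $\omega$ on $H$ and $1$ on $\ov H$. The dual norm of $\phi$ is $\phi^*$. A function $F:\R^n\to\R$ is called \emph{absolute} if $F(x)=F(|x|)$ for all $x$. The orders $k$, $s$ and $K$ are integers between $1$ and $n$.

\subsection{Stable decoders and weak RSP condition}

\textbf{Definition 2.1.} A map $\Delta:\R^m\to\R^n$ is a \emph{stable decoder of order $s$} with coefficients $(C_1,C_2)$ if
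\begin{equation}\label{DEC}
\|\Delta(Ax+e)-x\|_1\leq C_1\sigma_s(x)_1+C_2\,\phi(M^Te)\quad\textrm{for all }x\in\R^n,~e\in\R^m.
\end{equation}

No continuity or computability is required of $\Delta$.

\gap
\textbf{Definition 2.2.} \cite{ZL17} $A^T$ has the \emph{weak RSP of order $K$} if every assignment of signs $\pm1$ to at most $K$ coordinates extends to a vector $\zeta$ in the range of $A^T$ with $\|\zeta\|_\infty\leq1$.
\gap

In this case, let $c_M$ be any number such that each assignment has an extension $\zeta=A^TMh$ with $\phi^*(h)\leq c_M$. The constant $c$ in \cite[Theorem 3.2]{ZL17} is such a number for the norms considered there. Our only assumption in Section 3 will be that, for some $\theta\in(0,1)$ and $D\geq0$,
\begin{equation}\label{HYP}
\|v\|_{(K)}\leq\theta\|v\|_1+\psi(v)\quad\textrm{for all }v\in\R^n,\qquad\textrm{where }\psi(v):=D\,\phi(M^TAv).
\end{equation}
The next lemma relates (\ref{HYP}) to the two definitions. Part (i) is the argument of \cite{CDD09}.

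\gap
\textbf{Lemma 2.3.} (i) \emph{If (\ref{DEC}) holds and $2s\leq n$, then (\ref{HYP}) holds with $K=2s$, $\theta=1-1/C_1$ and $D=C_2/C_1$. If (\ref{DEC}) holds for $e=0$, then $\theta_{2s}(A)\leq1-1/C_1$.}

(ii) \emph{Condition (\ref{HYP}) holds for some $D$ if and only if $\theta_K(A)\leq\theta$.}

(iii) \emph{$A^T$ has the weak RSP of order $K$ if and only if $\theta_K(A)\leq1/2$. In that case, (\ref{HYP}) holds with $\theta=1/2$ and $D=c_M/2$.}
\gap

\emph{Proof.} (i) Let $S$ index the $s$ largest entries of $|v|$, and let $y=-Av_S$. By (\ref{DEC}), $\Delta(y)=-v_S$. Since also $y=Av_{\ov S}-Av$, a second use of (\ref{DEC}) gives
$$\|v\|_1=\|\Delta(y)-v_{\ov S}\|_1\leq C_1\sigma_{2s}(v)_1+C_2\,\phi(M^TAv).$$
This is (\ref{HYP}). If $Av=0$, only the case $e=0$ was used.

(ii) Necessity is clear. Conversely, write $v=v'+v''$, where $v''=A^T(AA^T)^{-1}Av$, so that $Av'=0$. Then $\|v\|_{(K)}\leq\theta\|v\|_1+(1+\theta)\|v''\|_1$. Since $\phi(M^T\cdot)$ is a norm on $\R^m$, the last term is at most a constant multiple of $\phi(M^TAv)$.

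(iii) Let $\zeta=A^TMh$ extend the signs of the $K$ entries of $v$ that are largest in magnitude. Then
$$2\|v\|_{(K)}-\|v\|_1\leq\zeta^Tv\leq c_M\,\phi(M^TAv).$$
Conversely, if $\theta_K(A)\leq1/2$, then every $K$-sparse $\wx$ minimizes $\|x\|_1$ subject to $Ax=A\wx$, and the optimality condition at $\wx$ provides $\zeta$. ~$\Box$

\subsection{Spread null spaces and expanders}

The following two known results are needed only in Section 5. The first follows from the bound of Garnaev and Gluskin \cite{GG84} on the Gelfand widths of the $\ell_1$-ball and from $\|u\|_{(2K)}\leq\sqrt{2K}\|u\|_2$.

\gap
\textbf{Theorem 2.4.} (\cite{GG84}; \cite[Chapter 10]{FR13}) \emph{For every $\epsilon>0$ there is a constant $C'_\epsilon$ such that, for all $K\leq n/2$, some matrix $G$ with $n$ columns and at most $C'_\epsilon K\ln(en/K)$ rows satisfies $\|u\|_{(2K)}\leq\epsilon\|u\|_1$ whenever $Gu=0$.}
\gap

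Consider a bipartite graph with $N$ left vertices, all of degree $d$, and $r$ right vertices. It is an \emph{$(s,\epsilon)$-expander} if every set $B$ of at most $2s$ left vertices has at least $(1-\epsilon)d|B|$ neighbors. Its \emph{matrix} $E\in\R^{r\times N}$ is the adjacency matrix divided by $d$. Each column of $E$ sums to $1$.

\gap
\textbf{Theorem 2.5.} (\cite{BGIKS08}; \cite[Chapter 13]{FR13}) \emph{For every $\epsilon\in(0,1/6)$ there is a constant $C_\epsilon\geq1$ such that, for all $1\leq s\leq N/2$, there is an $(s,\epsilon)$-expander with $d\leq C_\epsilon\ln(eN/s)$ and $r\leq C_\epsilon sd$. The matrix of any $(s,\epsilon)$-expander satisfies}
\begin{equation}\label{EXP1}
\|E\xi\|_1\geq\|\xi\|_{(s)}-4\epsilon\|\xi\|_1\quad\textrm{for all }\xi\in\R^N.
\end{equation}

We also need an estimate in the opposite direction.

\gap
\textbf{Lemma 2.6.} \emph{Let $E$ be the matrix of an $(s,\epsilon)$-expander, and let $t$ be an integer with $1\leq t\leq s$. If $\nu\in[0,1]^r$ and $\|\nu\|_1\leq\epsilon dt$, then $\nu^T|E\xi|\leq\|\xi\|_{(t-1)}+2\epsilon\|\xi\|_1$ for all $\xi\in\R^N$.}
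\gap

\emph{Proof.} Let $B$ be a set of $t$ left vertices, and let $\deg_B(\rho)$ be the number of edges from $B$ to the right vertex $\rho$. By expansion,
$$d\sum_{a\in B}(E^T\nu)_a=\sum_\rho\nu_\rho\deg_B(\rho)\leq\|\nu\|_1+\sum_\rho\max\{\deg_B(\rho)-1,0\}\leq2\epsilon dt.$$
Hence at most $t-1$ entries of $E^T\nu$ exceed $2\epsilon$. All entries lie in $[0,1]$, and $\nu^T|E\xi|\leq(E^T\nu)^T|\xi|$. The lemma follows. ~$\Box$

\section{Weighted Dantzig selectors}

In this section we assume (\ref{HYP}). We fix an integer $j\geq0$ and a number $\alpha>\theta^{j+1}$, and we set
\begin{equation}\label{RR}
R=\left\lceil\frac{2n}{(1-\theta)^2(\alpha-\theta^{j+1})^2K}\right\rceil.
\end{equation}
For $S\subseteq\ov H$, we call the pair $(v,S)$ an \emph{obstruction to $H$} if
\begin{equation}\label{OBS}
\|v_S\|_1>\alpha\|v_{\ov H}\|_1+\frac{\psi(v)}{1-\theta}.
\end{equation}
An obstruction is removed by adding $S$ to $H$, but this may create new obstructions. The key fact is that the process ends quickly.

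\gap
\textbf{Lemma 3.1.} \emph{Let $H_0=\emptyset$. For $l=1,\dots,L$, let $(v^l,S_l)$ be an obstruction to $H_{l-1}$ and let $H_l=H_{l-1}\cup S_l$. If $|H_L|\leq K/2$, then $L<R^j$.}
\gap

\emph{Proof.} Assume the contrary. After discarding the last pairs, we have $L=R^j$. Let $H=H_L$ and $K'=K-|H|\geq K/2$. The sets $S_l$ are disjoint. By (\ref{OBS}), $v^l$ does not vanish on $\ov{H_{l-1}}$, so we may scale it to have $\|v^l_{\ov{H_{l-1}}}\|_1=1$. Define
$$a=\frac1L\sum_{l=1}^L\|v^l_{S_l}\|_1,\qquad p=\frac1L\sum_{l=1}^L\psi(v^l).$$
Averaging (\ref{OBS}) gives
\begin{equation}\label{ABIG}
a>\alpha+\frac{p}{1-\theta}.
\end{equation}

Let $\varepsilon_1,\dots,\varepsilon_L$ be independent uniform signs. For $i=0,\dots,j$, divide $\{1,\dots,L\}$ into consecutive intervals of length $R^i$, called the groups of level $i$. For a group $J$, put
$$z^J=\frac1{|J|}\sum_{l\in J}\varepsilon_lv^l,\qquad u^J=(z^J)_{\ov H}.$$
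Let $f_i$ and $g_i$ be the averages of $\E\|u^J\|_1$ and $\E\|u^J\|_{(K')}$, respectively, over the groups of level $i$. Since $\|v^l_{S_l}\|_1+\|v^l_{\ov H}\|_1\leq1$, we have $\|u^J\|_1\leq1$ and
\begin{equation}\label{START}
a+f_0\leq1.
\end{equation}

We first bound $g_i$ by $f_i$. Every $z\in\R^n$ satisfies $\|z\|_{(K)}\geq\|z_H\|_1+\|z_{\ov H}\|_{(K')}$. So (\ref{HYP}) implies that
\begin{equation}\label{SPLIT}
(1-\theta)\sum_{l=1}^L\|z_{S_l}\|_1+\|z_{\ov H}\|_{(K')}\leq\theta\|z_{\ov H}\|_1+\psi(z).
\end{equation}
For $l\in J$ we have $\E(\varepsilon_lz^J)=v^l/|J|$, and thus $\E\|z^J_{S_l}\|_1\geq\|v^l_{S_l}\|_1/|J|$ by Jensen's inequality. Also $\psi(z^J)\leq|J|^{-1}\sum_{l\in J}\psi(v^l)$, because $\psi$ is a seminorm. We apply (\ref{SPLIT}) to $z^J$, take expectations, and average over the groups of level $i$. This gives $(1-\theta)a+g_i\leq\theta f_i+p$, that is,
\begin{equation}\label{STEP1}
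a+g_i\leq\theta(a+f_i)+p,\qquad i=0,\dots,j.
\end{equation}

We next bound $f_{i+1}$ by $g_i$. Let $w^J$ be obtained from $u^J$ by setting its $K'$ entries of largest magnitude to zero, with ties broken by index. Then $\|w^J\|_1\leq1$ and $\|w^J\|_\infty\leq1/K'$, so $\|w^J\|_2^2\leq1/K'$. Moreover, $w^J$ is an odd function of $(\varepsilon_l)_{l\in J}$. If a group $J$ of level $i+1$ consists of the groups $J_1,\dots,J_R$ of level $i$, the vectors $w^{J_1},\dots,w^{J_R}$ are therefore independent and have mean zero. Hence
$$\E\Big\|\frac1R\sum_{t=1}^Rw^{J_t}\Big\|_1\leq\frac{\sqrt n}{R}\Big(\sum_{t=1}^R\E\|w^{J_t}\|_2^2\Big)^{1/2}\leq\sqrt{\frac{2n}{RK}}=:\eta.$$
Since $u^J=R^{-1}\sum_tu^{J_t}$ and $\|u^{J_t}-w^{J_t}\|_1=\|u^{J_t}\|_{(K')}$, we obtain
\begin{equation}\label{STEP2}
f_{i+1}\leq g_i+\eta,\qquad i=0,\dots,j-1.
\end{equation}

Combining (\ref{START}), (\ref{STEP1}) and (\ref{STEP2}) yields
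$$a\leq a+g_j\leq\theta^{j+1}+\frac{p+\eta}{1-\theta}.$$
By (\ref{RR}), $\eta\leq(1-\theta)(\alpha-\theta^{j+1})$. This contradicts (\ref{ABIG}). ~$\Box$

\gap
\textbf{Theorem 3.2.} \emph{Suppose that (\ref{HYP}) holds and that $kR^j\leq K/2$. Then there is a set $H$ with $|H|\leq k(R^j-1)$ such that}
\begin{equation}\label{MAIN}
\|v_{\ov H}\|_{(k)}\leq\alpha\|v_{\ov H}\|_1+\frac{\psi(v)}{1-\theta}\quad\textrm{for all }v\in\R^n.
\end{equation}

\emph{Proof.} Start from $H=\emptyset$. As long as there is an obstruction $(v,S)$ to $H$ with $|S|\leq k$, add $S$ to $H$. After $R^j$ steps we would still have $|H|\leq K/2$, contrary to Lemma 3.1. So the process stops earlier, and the final set satisfies (\ref{MAIN}). ~$\Box$
\gap

To obtain error bounds, we now take $\alpha<1/2$ and define
\begin{equation}\label{BETA}
\beta=\tfrac12(1-2\alpha)(1-\theta).
\end{equation}
Such an $\alpha$ exists exactly when $\theta^{j+1}<1/2$.

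\gap
\textbf{Lemma 3.3.} \emph{Let $|H|\leq K/2$, $k\leq K/2$ and $W=W_{H,\omega}$, where $0\leq\omega\leq\beta$. Let $\wx,x\in\R^n$, and let $S$ index the $k$ largest entries of $|\wx|$ in $\ov H$. If $(x-\wx,S)$ is not an obstruction to $H$, then}
\begin{equation}\label{ERR}
\beta\|x-\wx\|_1\leq\|Wx\|_1-\|W\wx\|_1+2\sigma_k(\wx)_1+\frac{3\psi(x-\wx)}{1-\theta}.
\end{equation}

\emph{Proof.} Let $v=x-\wx$ and $T=\ov H\setminus S$. Note that $\|\wx_T\|_1\leq\sigma_k(\wx)_1$. The triangle inequality on $H$, $S$ and $T$ gives
\begin{eqnarray*}
\|Wx\|_1-\|W\wx\|_1&\geq&-\omega\|v_H\|_1-\|v_S\|_1+\|v_T\|_1-2\|\wx_T\|_1\\
&\geq&-\beta\|v\|_1+(1-2\alpha)\|v_{\ov H}\|_1-\frac{2\psi(v)}{1-\theta}-2\sigma_k(\wx)_1,
\end{eqnarray*}
where the second step uses the failure of (\ref{OBS}). By (\ref{HYP}),
\begin{equation}\label{OFFH}
\|v_{\ov H}\|_1\geq(1-\theta)\|v\|_1-\psi(v).
\end{equation}
So $(1-2\alpha)\|v_{\ov H}\|_1\geq2\beta\|v\|_1-\psi(v)$, and (\ref{ERR}) follows. ~$\Box$
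\gap

Inequality (\ref{OFFH}) also shows that (\ref{DS}) and (\ref{LASSO}) have bounded level sets, and hence optimal solutions, even when $\omega=0$. We can now state the main result of this section.

\gap
\textbf{Theorem 3.4.} \emph{Suppose that (\ref{HYP}) holds, that $\theta^{j+1}<\alpha<1/2$, and that $kR^j\leq K/2$. Let $H$ be the set in Theorem 3.2, and let $W=W_{H,\omega}$ with any $\omega\in[0,\beta]$. Then for all $\wx$, $y$ and $\tau$ with $\phi(M^T(A\wx-y))\leq\tau$, every optimal solution $x^*$ of (\ref{DS}) satisfies
\begin{equation}\label{DSBOUND}
\|x^*-\wx\|_1\leq\frac2\beta\left(\sigma_k(\wx)_1+\frac{3D\tau}{1-\theta}\right).
\end{equation}
If $\omega>0$, then $(AW^{-1})^T$ has the weak RSP of order $k$.}
\gap

\emph{Proof.} By (\ref{MAIN}), Lemma 3.3 applies with $x=x^*$. We have $\|Wx^*\|_1\leq\|W\wx\|_1$ and $\psi(x^*-\wx)\leq2D\tau$, which gives (\ref{DSBOUND}). For $\tau=0$ and $\omega>0$, the substitution $u=Wx$ shows that basis pursuit with the matrix $AW^{-1}$ recovers all $k$-sparse vectors. Its optimality condition is the weak RSP. ~$\Box$
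\gap

If $j$ and $\alpha$ are chosen as functions of $\theta$, the condition $kR^j\leq K/2$ holds for all $k\leq c_\theta K(K/n)^j$, where $c_\theta>0$ depends only on $\theta$. We record two cases with explicit constants.

\gap
\textbf{Corollary 3.5.} \emph{Suppose that $A$ admits a stable decoder of order $s\leq n/2$ with coefficients $(C_1,C_2)$, and let $k\leq s\,(s/(65C_1^2n))^{3C_1}$. Then there is a set $H$ with $|H|\leq s$ such that, for $W=W_{H,0}$ and every feasible point $\wx$ of (\ref{DS}), every optimal solution satisfies}
$$\|x^*-\wx\|_1\leq8C_1\sigma_k(\wx)_1+24C_1C_2\tau.$$

\emph{Proof.} Use Lemma 2.3(i) and Theorem 3.4 with $j=\lfloor3C_1\rfloor$ and $\alpha=1/4$. Then $\theta^{j+1}\leq e^{-3}<1/8$, $R\leq65C_1^2n/s$ and $\beta=1/(4C_1)$. ~$\Box$

\gap
\textbf{Corollary 3.6.} \emph{Suppose that $A^T$ has the weak RSP of order $K$, and let $k\leq K^2/(1026\,n)$. Then there is a set $H$ with $|H|\leq K/2$ such that, for $W=W_{H,0}$ and every feasible point $\wx$ of (\ref{DS}), every optimal solution satisfies}
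$$\|x^*-\wx\|_1\leq32\,\sigma_k(\wx)_1+96\,c_M\tau.$$

\emph{Proof.} Use Lemma 2.3(iii) and Theorem 3.4 with $j=1$ and $\alpha=3/8$. Then $R\leq513n/K$ and $\beta=1/16$. ~$\Box$
\gap

Here absolute numbers take the place of Robinson's constant in \cite[Theorem 3.2]{ZL17}, at the price of a lower sparsity level. This is impossible without weights, even for $k=1$. Indeed, let $n\geq2K+2$, and let the null space be spanned by $v=(n-2K+1,1,\dots,1)^T$, so that $\theta_K(A)=1/2$. For $\wx=v_{\{1,\dots,K+1\}}$, basis pursuit returns $\wx-v$. Its error is $2(n-K)$, whereas $\sigma_1(\wx)_1=K$.

For sparsity proportional to the dimension, we obtain a characterization.

\gap
\textbf{Corollary 3.7.} \emph{Let $(A_n)$ be a sequence of design matrices, where $A_n$ has $n$ columns. The following statements are equivalent. In each of them, the positive constants are independent of $n$, and $n$ is sufficiently large.}

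(a) \emph{There are constants $\delta,C$ and maps $\Delta_n$ with $\|\Delta_n(A_nx)-x\|_1\leq C\sigma_{\lfloor\delta n\rfloor}(x)_1$ for all $x$.}

(b) \emph{There are constants $\delta,C,\omega$ and sets $H_n$ such that the bound in (a) holds for every optimal solution of (\ref{DS}) with $y=A_nx$, $\tau=0$ and $W=W_{H_n,\omega}$.}

(c) \emph{There are constants $\delta,\kappa$ and positive diagonal matrices $W_n$ with condition number at most $\kappa$ such that $(A_nW_n^{-1})^T$ has the weak RSP of order $\lfloor\delta n\rfloor$.}
\gap

\emph{Proof.} Consider the statement that $\theta_{\lfloor\delta n\rfloor}(A_n)\leq\theta$ for some fixed $\delta>0$ and $\theta<1$. It implies (b) and (c) by Lemma 2.3(ii) and Theorem 3.4, since $R$ is then bounded. Clearly (b) implies (a), and (a) implies the statement by Lemma 2.3(i). Finally, assume (c). If $A_nv=0$ and $|S|\leq\delta n$, then $\|W_nv\|_1\leq2\|W_nv_{\ov S}\|_1$ by Lemma 2.3(iii). So $\|v\|_1\leq2\kappa\|v_{\ov S}\|_1$, and the statement holds with $\theta=1-1/(2\kappa)$. ~$\Box$
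\gap

The proof of Theorem 3.2 searches over all obstructions, and we do not claim that this can be done efficiently. However, every failure of DS exhibits an obstruction. This suggests the following procedure.

\gap
\textbf{Procedure.} Start with $H=\emptyset$. In each round, receive a triple $(\wx,y,\tau)$ with $\phi(M^T(A\wx-y))\leq\tau$, and compute an optimal solution $x^*$ of (\ref{DS}) with $W=W_{H,0}$. If $x^*$ violates (\ref{DSBOUND}), declare a failure and add to $H$ the indices of the $k$ largest entries of $|\wx|$ in $\ov H$.

\gap
\textbf{Theorem 3.8.} \emph{Suppose that (\ref{HYP}) holds, that $\theta^{j+1}<\alpha<1/2$, and that $kR^j\leq K/2$. Then the procedure has fewer than $R^j$ failures on every sequence of triples. If the triples are independent samples from any distribution, the set $H$ used in a round chosen uniformly from the first $N$ rounds fails on a fresh sample with probability less than $R^j/N$.}
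\gap

\emph{Proof.} During the first $R^j$ failures we have $|H|\leq K/2$. At each of them, $(x^*-\wx,S)$ is an obstruction to the current set $H$, where $S$ is the set being added. Otherwise Lemma 3.3 would give (\ref{DSBOUND}). So $R^j$ failures would contradict Lemma 3.1. The set used in a round is independent of the sample of that round. Hence the probability in the second claim is the expected number of failures in $N$ rounds divided by $N$. ~$\Box$
\gap

For $k$-sparse signals and exact data, a failure simply means that $x^*\neq\wx$, and each round is one linear program. If $K$ is proportional to $n$, the number of failures is bounded independently of the dimension.

\gap
\textbf{Remark 3.9.} (i) Suppose that the null space of $A$ is invariant under a transitive group of coordinate permutations, as for partial Walsh matrices and real partial Fourier matrices. Then no weights are needed. Indeed, (\ref{MAIN}) gives $\|v_{S\setminus gH}\|_1\leq\alpha\|v_{\ov{gH}}\|_1$ for every null vector $v$, every $|S|\leq k$ and every $g$ in the group. Averaging over $g$ yields $\theta_k(A)\leq\alpha$.

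(ii) Suppose that the null space of $A$ is the column space of a regression matrix, as in \cite{CT05}. Then (\ref{DS}) with $\tau=0$ and $W=W_{H,0}$ is least absolute deviation regression with the observations in $H$ discarded. So if any estimator tolerates a constant fraction of corrupted responses in the sense of Corollary 3.7(a), this convex estimator tolerates a constant fraction as well, whatever the number of regressors.

\section{The LASSO problem and low-rank recovery}

The same set $H$ serves for the LASSO.

\gap
\textbf{Theorem 4.1.} \emph{Under the assumptions of Theorem 3.4, for all $\wx$, $y$ and $\mu\geq\|W\wx\|_1$, every optimal solution $x^*$ of (\ref{LASSO}) satisfies}
$$\|x^*-\wx\|_1\leq\frac1\beta\left(2\sigma_k(\wx)_1+(\mu-\|W\wx\|_1)+\frac{6D}{1-\theta}\,\phi(M^T(A\wx-y))\right).$$

\emph{Proof.} Since $\wx$ is feasible, $\phi(M^T(Ax^*-y))\leq\phi(M^T(A\wx-y))$. Thus $\psi(x^*-\wx)\leq2D\phi(M^T(A\wx-y))$. Insert this and $\|Wx^*\|_1\leq\mu$ into (\ref{ERR}). ~$\Box$
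\gap

We now let the signal be a matrix $X\in\R^{n\times n'}$ with $n\leq n'$, measured by a linear map $\mathcal A$ into $\R^m$. In the rest of this section, $\|X\|_1$, $\|X\|_2$, $\|X\|_{(k)}$ and $\sigma_k(X)_1$ refer to the vector of singular values $s_1(X)\geq\dots\geq s_n(X)$. In particular, $\|X\|_1$ is the nuclear norm. Put $\psi(X)=D\phi(M^T\mathcal A(X))$. The proof of Lemma 2.3(i), applied to a singular value decomposition, shows that any stable decoder of order $K/2$ forces
\begin{equation}\label{MHYP}
\|X\|_{(K)}\leq\theta\|X\|_1+\psi(X)\quad\textrm{for all }X,
\end{equation}
with $\theta=1-1/C_1$ and $D=C_2/C_1$.

\gap
\textbf{Theorem 4.2.} \emph{Suppose that (\ref{MHYP}) holds with $\theta\in(0,1)$, and let $\theta^{j+1}<\alpha<1/2$. Let $R$ and $\beta$ be given by (\ref{RR}) and (\ref{BETA}), and let $kR^j\leq K/4$. Then there are orthogonal projections $P$ and $Q$, each of corank at most $k(R^j-1)$, such that for all $X$ and $\widehat X$,
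\begin{equation}\label{MERR}
\beta\|X-\widehat X\|_1\leq\|PXQ\|_1-\|P\widehat XQ\|_1+2\sigma_k(\widehat X)_1+\frac{3\psi(X-\widehat X)}{1-\theta}.
\end{equation}
Consequently, the error bounds of Theorems 3.4 and 4.1 hold for the matrix DS and LASSO with the penalty $\|PXQ\|_1$.}
\gap

\emph{Proof.} We first find $P$ and $Q$ such that
\begin{equation}\label{MMAIN}
\|PVQ\|_{(k)}\leq\alpha\|PVQ\|_1+\frac{\psi(V)}{1-\theta}\quad\textrm{for all }V.
\end{equation}
Start with $P_0=I$ and $Q_0=I$. Suppose that $V^l$ violates (\ref{MMAIN}) for $(P_{l-1},Q_{l-1})$. Scale it so that $Y^l=P_{l-1}V^lQ_{l-1}$ has $\|Y^l\|_1=1$. Let $P'_l$ and $Q'_l$ project onto the spans of the left and right singular vectors of $Y^l$ that belong to its first $\min\{k,\textrm{rank}\,Y^l\}$ singular values. Set $P_l=P_{l-1}-P'_l$ and $Q_l=Q_{l-1}-Q'_l$.

Assume that this can be done $L=R^j$ times, and let $K'=K-2kL\geq K/2$. For each $l$,
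$$\|P'_lV^lQ'_l\|_1=\|Y^l\|_{(k)},\qquad\|P_LV^lQ_L\|_1\leq\|P_lV^lQ_l\|_1=1-\|Y^l\|_{(k)}.$$
For any $Z$, the matrix $Z-P_LZQ_L$ has rank at most $2kL$, so $\sigma_K(Z)_1\leq\sigma_{K'}(P_LZQ_L)_1$. The nuclear norm of a block matrix is at least the sum of those of its diagonal blocks, so $\|Z\|_1\geq\|P_LZQ_L\|_1+\sum_l\|P'_lZQ'_l\|_1$. Condition (\ref{MHYP}) reads $(1-\theta)\|Z\|_1\leq\sigma_K(Z)_1+\psi(Z)$. Together, these give
$$(1-\theta)\sum_{l=1}^L\|P'_lZQ'_l\|_1+\|P_LZQ_L\|_{(K')}\leq\theta\|P_LZQ_L\|_1+\psi(Z).$$
Now follow the proof of Lemma 3.1 with $P'_lZQ'_l$ in place of $z_{S_l}$ and $P_LZQ_L$ in place of $z_{\ov H}$. The two displays above give (\ref{ABIG}), (\ref{START}) and (\ref{SPLIT}), and hence (\ref{STEP1}). For (\ref{STEP2}), let $w^J$ be $u^J$ minus a best approximation of rank at most $K'$, chosen as an odd function of $u^J$. Then $\|w^J\|_2^2\leq1/K'$. The Frobenius norm $\|\cdot\|_2$ is Euclidean and $\|\cdot\|_1\leq\sqrt n\|\cdot\|_2$, so (\ref{STEP2}) holds as well. We reach the same contradiction. Thus (\ref{MMAIN}) holds after fewer than $R^j$ steps.

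Let $V=X-\widehat X$. Mirsky's inequality $\|Y+Y'\|_1\geq\sum_i|s_i(Y)-s_i(Y')|$ (see \cite{M60}), with $Y=P\widehat XQ$ and $Y'=PVQ$, gives
$$\|PXQ\|_1-\|P\widehat XQ\|_1\geq\|PVQ\|_1-2\|PVQ\|_{(k)}-2\sigma_k(\widehat X)_1,$$
where we used $\sigma_k(P\widehat XQ)_1\leq\sigma_k(\widehat X)_1$. Since $V-PVQ$ has rank at most $K$, we also have $\|PVQ\|_1\geq\sigma_K(V)_1\geq(1-\theta)\|V\|_1-\psi(V)$. With (\ref{MMAIN}), this proves (\ref{MERR}). The error bounds follow from (\ref{MERR}) as they did from (\ref{ERR}). ~$\Box$

\section{Tightness of the sparsity level}

Theorem 3.2 brings the null space constant close to $\theta^{j+1}$ at orders below a small multiple of $K(K/n)^j$. We now show that, at a large multiple of the same order, it may remain close to $\theta^j$ for every scaling.

\gap
\textbf{Theorem 5.1.} \emph{Let $j\geq1$ be an integer, and let $\theta\in(0,1)$ and $0<\alpha<\theta^j$. There are constants $c,C>0$, depending only on $(j,\theta,\alpha)$, with the following property. For all $1\leq K\leq cn$, there is a matrix $A\in\R^{m\times n}$ with
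$$m\leq CK\ln(en/K)\quad\textrm{and}\quad\theta_K(A)\leq\theta$$
such that the following statements hold for $k=2\lceil CK(K/n)^j\rceil$.}

(i) \emph{For every nonnegative diagonal matrix $W$, there is a vector $v\neq0$ with $Av=0$ and $\|Wv\|_{(k)}\geq\alpha\|Wv\|_1$.}

(ii) \emph{If $\alpha\geq1/2$, then for every absolute convex function $F$ there are a $k$-sparse vector $\wx$ and a vector $x\neq\wx$ with $Ax=A\wx$ and $F(x)\leq F(\wx)$. If $F$ is a norm, then $F(x)<F(\wx)$.}
\gap

In the construction, the coordinates are divided into small blocks. The indicator of each block has the same measurements as a vector that is spread over many blocks, on $j$ different scales. When a few indicators are combined, the widest scale may cancel, but the remaining scales still keep the null space constant below $\theta$.

\gap
\emph{Proof.} \emph{Step 1: parameters.} Choose $\vartheta\in(0,\theta)$ with $\vartheta^j>\alpha$. Set $\Lambda=\vartheta^{-j}-1$ and $\lambda_l=(1-\vartheta)\vartheta^{l-j-1}$ for $l=1,\dots,j$. Then
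\begin{equation}\label{LAM}
\sum_{l=1}^j\lambda_l=\Lambda,\qquad1+\sum_{l'>l}\lambda_{l'}=\vartheta^{l-j}.
\end{equation}
Choose $\epsilon\in(0,1/6)$ such that
\begin{equation}\label{EPS}
\vartheta+(6\Lambda+3)\epsilon\leq\theta,\qquad(1-\Lambda\epsilon)\vartheta^j\geq\alpha.
\end{equation}
Let $C_\epsilon$ be as in Theorem 2.5, and let $\gamma=\epsilon/(2jC_\epsilon)$. Fix an integer $L_0\geq1/\gamma$ such that
\begin{equation}\label{LZERO}
\epsilon L\geq2jC_\epsilon^2\ln(eL^j)\quad\textrm{for all }L\geq L_0.
\end{equation}
Put $c_1=(2/\gamma+2(2L_0)^j)^{-1}$ and $c=c_1/L_0$. Given $K\leq cn$, define
$$L=\min\{\lfloor c_1n/K\rfloor,~L_0\lceil K^{1/j}\rceil\},\qquad N=L^{j+1},\qquad b=\lceil K/(\gamma L^j)\rceil.$$
Then $L\geq L_0$ and $L^j\leq(2L_0)^jK$, and therefore
\begin{equation}\label{SIZES}
K/b\leq\gamma L^j\leq L^j-1,\qquad2Nb\leq2LK\big(1/\gamma+(2L_0)^j\big)\leq n.
\end{equation}
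If $L=L_0\lceil K^{1/j}\rceil$, then $b=1$. Otherwise $L\geq c_1n/(2K)$. In both cases $2b\leq k$, provided that $C\geq\gamma^{-1}(2/c_1)^j$.

For $l=1,\dots,j$, Theorem 2.5 gives an $(L^l,\epsilon)$-expander with matrix $E_l\in\R^{r_l\times N}$, where the degree is $d_l\leq C_\epsilon\ln(eL^j)$ and $r_l\leq C_\epsilon L^ld_l$. By (\ref{LZERO}), the integers $b_l=\lfloor N/(jr_l)\rfloor$ satisfy
\begin{equation}\label{CELL}
b_l\geq N/(2jr_l)\geq1/\epsilon.
\end{equation}

\emph{Step 2: the matrix.} We arrange the first $2Nb$ coordinates in pairs. For $v\in\R^n$ and $i=1,\dots,Nb$, write
$$v^+_i=v_{2i-1}+v_{2i},\qquad v^-_i=v_{2i-1}-v_{2i}.$$
Note that $|v_{2i-1}|+|v_{2i}|=\max\{|v_i^+|,|v_i^-|\}$. Divide the pairs into \emph{blocks} $B_1,\dots,B_N$ of $b$ pairs each. Choose disjoint \emph{cells} $Q_{l\rho}$, for $1\leq l\leq j$ and $1\leq\rho\leq r_l$, such that $Q_{l\rho}$ is a union of $b_l$ blocks. This is possible because $\sum_lr_lb_l\leq N$. Let $\xi(v)\in\R^N$ be the vector of block sums $\xi_a(v)=\sum_{i\in B_a}v_i^+$.

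Define a linear map $\Pi$ on $\R^n$ as follows. On each block, $(\Pi v)^+$ equals the mean of $v^+$ over that block. On each cell, $(\Pi v)^-$ equals the mean of $v^-$ over that cell, and outside the cells it is zero. The unpaired coordinates of $\Pi v$ are zero. Then $\|\Pi v\|_1\leq\|v^+\|_1+\|v^-\|_1\leq2\|v\|_1$.

With $G$ as in Theorem 2.4, let $A$ be a matrix of full row rank whose null space is defined by
\begin{equation}\label{KER}
G(v-\Pi v)=0,\qquad\sum_{i\in Q_{l\rho}}v_i^-=\lambda_l\,(E_l\,\xi(v))_\rho\quad\textrm{for all }l,\rho.
\end{equation}
There are at most $C'_\epsilon K\ln(en/K)+jC_\epsilon^2L^j\ln(eL^j)$ equations. Since $L^j\leq(2L_0)^jK$ and $L\leq n/K$, we have $m\leq CK\ln(en/K)$ for a suitable $C$.

\emph{Step 3: the null space constant.} Let $Av=0$ with $\|v\|_1=1$, and let $\xi=\xi(v)$, so that $\|\xi\|_1\leq1$. Take any $K$ coordinates, and add the partners of those that are paired. This gives a set $S$ of at most $2K$ coordinates, containing a set $J$ of at most $K$ pairs. It suffices to show that $\|v_S\|_1\leq\theta$. Define
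$$h=\sum_{i\in J}|(\Pi v)_i^+|,\qquad t=\sum_{i\in J}|(\Pi v)_i^-|,\qquad\Sigma_l=\|\xi\|_{(L^l-1)}\quad(l=0,\dots,j).$$
Thus $0=\Sigma_0\leq\dots\leq\Sigma_j$. The first equation in (\ref{KER}) gives $\|(v-\Pi v)_S\|_1\leq3\epsilon$. Hence
\begin{equation}\label{TWO}
\|v_S\|_1\leq h+t+3\epsilon,\qquad\|v_{\ov S}\|_1\geq\sum_{i\notin J}|v_i^-|\geq\|v^-\|_1-t-3\epsilon.
\end{equation}

We estimate the three quantities in (\ref{TWO}). First, $h=\sum_a(|J\cap B_a|/b)|\xi_a|$. The coefficients lie in $[0,1]$, and their sum is at most $K/b\leq L^j-1$. So $h\leq\Sigma_j$.

Second, (\ref{KER}) gives $t=\sum_l\lambda_l(\nu^l)^T|E_l\xi|$, where $\nu^l_\rho=|J\cap Q_{l\rho}|/(bb_l)\in[0,1]$. By (\ref{SIZES}) and (\ref{CELL}),
$$\|\nu^l\|_1\leq\frac K{bb_l}\leq\frac{2j\gamma r_l}L\leq\epsilon d_lL^{l-1}.$$
Lemma 2.6 therefore yields $t\leq\sum_l\lambda_l\Sigma_{l-1}+2\Lambda\epsilon$.

Third, (\ref{KER}) and (\ref{EXP1}) yield $\|v^-\|_1\geq\sum_l\lambda_l\|E_l\xi\|_1\geq\sum_l\lambda_l\Sigma_l-4\Lambda\epsilon$.

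Let $\Gamma=\sum_{l=1}^j\vartheta^{l-j-1}(\Sigma_l-\Sigma_{l-1})$. By (\ref{LAM}) and the definition of $\lambda_l$,
$$\Sigma_j+\sum_{l=1}^j\lambda_l\Sigma_{l-1}=\vartheta\Gamma,\qquad\sum_{l=1}^j\lambda_l(\Sigma_l-\Sigma_{l-1})=(1-\vartheta)\Gamma.$$
So (\ref{TWO}) gives
$$\|v_S\|_1\leq\vartheta\Gamma+(2\Lambda+3)\epsilon,\qquad\|v_{\ov S}\|_1\geq(1-\vartheta)\Gamma-(6\Lambda+3)\epsilon.$$
Consequently,
$$\|v_S\|_1-\vartheta=(1-\vartheta)\|v_S\|_1-\vartheta\|v_{\ov S}\|_1\leq(6\Lambda+3)\epsilon.$$
By (\ref{EPS}), we conclude that $\theta_K(A)\leq\theta$.

\emph{Step 4: failure of every penalty.} Let $\mathbf1^a\in\R^n$ be the indicator of the $2b$ coordinates of the block $B_a$. It is $k$-sparse. Let $u^a$ be the vector that vanishes outside the cells and satisfies
$$u^a_{2i-1}=-u^a_{2i}=\lambda_l(E_l)_{\rho a}/b_l\quad\textrm{for }i\in Q_{l\rho}.$$
Put $v^a=\mathbf1^a+u^a$. Then $\Pi v^a=v^a$, and $\xi(v^a)$ is $2b$ times the $a$th unit vector. The sum of $(v^a)^-$ over $Q_{l\rho}$ is $2b\lambda_l(E_l)_{\rho a}$. Thus $v^a$ is a nonzero solution of (\ref{KER}). Since the cells are unions of blocks and the columns of $E_l$ sum to $1$, we can write
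\begin{equation}\label{MIX}
|u^a|=\sum_{a'=1}^N\pi_{aa'}\mathbf1^{a'},\qquad\textrm{where }0\leq\pi_{aa'}\leq\Lambda\epsilon\textrm{ and }\sum_{a'=1}^N\pi_{aa'}=\Lambda.
\end{equation}

To prove (i), choose $a$ that maximizes $\|W\mathbf1^a\|_1$. By (\ref{MIX}),
$$\|Wv^a\|_{(k)}\geq(1-\Lambda\epsilon)\|W\mathbf1^a\|_1,\qquad\|Wv^a\|_1\leq(1+\Lambda)\|W\mathbf1^a\|_1=\vartheta^{-j}\|W\mathbf1^a\|_1.$$
Now (i) follows from (\ref{EPS}).

To prove (ii), note that $\vartheta^j>1/2$, and so $\Lambda<1$. Choose $a$ that maximizes $F(\mathbf1^a)$, and let $\wx=\mathbf1^a$ and $x=-u^a$. Then $Ax=A\wx$ and $x\neq\wx$. An even convex function is minimal at $0$. Hence (\ref{MIX}) and convexity give
$$F(x)=F(|u^a|)\leq\Lambda F(\wx)+(1-\Lambda)F(0)\leq F(\wx).$$
The last inequality is strict if $F$ is a norm. ~$\Box$
\gap

We can now state the answer to our question. Let $k^*(n,K,\theta)$ be the largest $k\geq0$ with the following property. For every matrix $A$ with $n$ columns and $\theta_K(A)\leq\theta$, there is an absolute convex function $F$ such that each $k$-sparse $\wx$ is the unique minimizer of $F(x)$ subject to $Ax=A\wx$.

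\gap
\textbf{Corollary 5.2.} \emph{Let $j\geq1$ and $2^{-1/j}<\theta<2^{-1/(j+1)}$. There are constants $c,C>0$, depending only on $\theta$, such that
$$\big\lfloor cK(K/n)^j\big\rfloor\leq k^*(n,K,\theta)<2\big\lceil CK(K/n)^j\big\rceil\quad\textrm{for all }1\leq K\leq cn.$$
The lower bound is attained by penalties of the form $F(x)=\|x_{\ov H}\|_1$. The upper bound holds already for matrices with at most $CK\ln(en/K)$ rows.}
\gap

\emph{Proof.} For the lower bound, use Lemma 2.3(ii) and Theorem 3.4 with $\omega=\tau=0$ and $\alpha=(\theta^{j+1}+1/2)/2$. For the upper bound, use Theorem 5.1(ii) with $\alpha=1/2$. ~$\Box$

\gap
\textbf{Remark 5.3.} (i) The value $1/2$, that is, the weak RSP, is an abrupt threshold for very sparse signals. If $\theta_K(A)<1/2$, basis pursuit recovers all $K$-sparse vectors. For any fixed $\theta>1/2$ and $n\geq C_\theta K^2$, Theorem 5.1 with $j=1$ gives a matrix with $\theta_K(A)\leq\theta$ for which no absolute convex penalty recovers even all $2$-sparse vectors.

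(ii) With $\theta=1/2$ and $j=1$, Theorem 5.1(i) shows that the order $K^2/n$ in Corollary 3.6 is also natural. Given $\alpha<1/2$, there are matrices with the weak RSP of order $K$ whose null space constant of order $2\lceil C_\alpha K^2/n\rceil$ stays at least $\alpha$ under every scaling.

(iii) Some restriction on $F$ is needed in Theorem 5.1. Let $\theta_{2k}(A)<1$, and let $F$ be the norm whose unit ball is the convex hull of the $k$-sparse vectors $x$ with $\|Ax\|_2=1$. Then $F(x)\geq\|Ax\|_2$. Since $\|\cdot\|_2$ is strictly convex and $A$ is injective on $k$-sparse vectors, equality holds exactly when $x$ is $k$-sparse. So $F$ recovers all $k$-sparse vectors. However, this $F$ is not absolute in general, and its definition involves all $\binom nk$ supports.

\section{Conclusions}

We have determined the extent to which weighted DS and LASSO can replace an arbitrary stable decoder. It is enough to leave a small set of coordinates unpenalized, and this set can be learned with a bounded number of failures. For sparsity proportional to the dimension, only a constant factor is lost, and the weak RSP up to a bounded scaling characterizes stable recovery. In general, the sparsity level $K$ becomes $K(K/n)^j$, where the integer $j$ is determined by the null space constant. No absolute convex penalty does better in the worst case.

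Three questions remain. Our results do not determine $k^*$ at the exceptional values $\theta=2^{-1/j}$ with $j\geq2$. Theorem 5.1 does not cover penalties $\|Wx\|_1$ with nondiagonal $W$. Finally, we have not shown that the rank in Theorem 4.2 is optimal.

\end{document}
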